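# Continuum Limits of Fixed-Degree Nearest-Neighbor Laplacians and Spatially Varying Coefficient Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial smoothers and Markov random field priors are routinely built on $k$-nearest-neighbor graphs with a small fixed $k$. The theory connecting these graphs to the underlying domain lets $k$ grow with the sample size. We show that no growth is needed. For locations drawn from a nonuniform density $g$ on a convex domain in $\mathbb R^d$, and every sufficiently large fixed $k$, the rescaled Laplacian of the largest component converges spectrally to a multiple of $-g^{-1}\operatorname{div}(g^{1-2/d}\nabla)$. Its $j$th eigenvalue has order $(j/n)^{2/d}$ simultaneously for all $j$. In the plane, for continuous $g$, there is an exact threshold $k_*\le15$ that depends on neither the domain nor the density. The limit holds for all $k\ge k_*$, and the roughness penalty degenerates for $k<k_*$. From the threshold on, the intrinsic autoregressive prior converges to a Gaussian free field whose law does not depend on the sampling density. Finally, sparse–smooth spatially varying coefficient quantile regression attains the optimal rate, up to a logarithm, with the unnormalized Laplacian. With the symmetric normalized Laplacian it is inconsistent for every choice of tuning parameters.

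**Highlights**

- A fixed number of neighbors suffices for spectral convergence under nonuniform sampling.
- In the plane the threshold is exact, and fifteen neighbors are enough.
- The planar limit of the roughness penalty is free of the sampling density.
- Symmetric degree normalization destroys consistency when $k$ is fixed.

## 1. Introduction

Irregular sampling is the normal situation in spatial regression. A common remedy is to join each location to its $k$ nearest neighbors ($k$-NN) and penalize differences along the edges. Hou, Meng and Tian [1] use this device to separate global from local effects in quantile regression. They keep $k$ bounded, interpret the penalty as a Gaussian Markov random field (GMRF) prior, and normalize the Laplacian to compensate for uneven sampling. They reserve continuum limits for a regime of growing degrees. This leaves a basic question open: when $k$ is fixed, what does the penalty measure, and how does it depend on the design?

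Most existing theory needs large neighborhoods. For $k\to\infty$, the limiting operator was identified in [2], variational limits were obtained in [3], and spectral rates in [4]. These results, like the minimax theory of Laplacian smoothing in [5], require degrees of at least logarithmic order. Bayesian regularization on graphs [6] assumes a growth law for the eigenvalues, which is proved there for grids and related graphs. The convergence of intrinsic autoregressions to the Gaussian free field is classical on regular lattices [7]. With $k$ fixed, local averaging is unavailable, and the graph has a number of components proportional to $n$.

The closest work comes from stochastic homogenization. Armstrong and Venkatraman [8] prove spectral convergence, with rates, for fixed-radius graphs on a homogeneous Poisson cloud down to the percolation scale. Braides and Caroccia [9] obtain a variational limit for such graphs in the plane. Faggionato [10] treats general stationary point processes. Percolation of the Poisson $k$-NN graph is studied in [11, 12]. A nonuniform sample, however, is not stationary. Moreover, percolation alone controls neither the conductivity nor the spectrum of a finite graph with a free boundary.

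In this paper, we establish the continuum limit for fixed $k$ and nonuniform sampling, bound the entire spectrum, and characterize the planar values of $k$ for which the limit is nondegenerate. The proof transplants stationary flows into microscopic windows of the sample and averages over all windows. In the plane, a deletion argument controls the boundary, and a Voronoi computation gives the explicit value fifteen. We borrow correctors and oscillating test fields from homogenization [13], block arguments from percolation [14, 15], moment conditions on weights from [16], and adaptive partitions from [17].

Section 2 describes the model and the graph, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limitations. Appendix A contains the proofs.

## 2. Model

### 2.1. Data and Decomposition

We observe independent copies $(Y_i,Z_i,X_i,u_i)$, $i=1,\dots,n$, with locations $u_i\in\mathcal U\subset\mathbb R^d$ and $d\ge2$. Following [1],
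$$
Y_i=Z_i^\top\alpha_0+\sum_{j=1}^pX_{ij}\beta_{0,j}(u_i)+\varepsilon_i,\qquad \Pr(\varepsilon_i\le0\mid Z_i,X_i,u_i)=\tau\in(0,1).
$$
Each coefficient is split into a global level and a centered deviation, $\beta_j=\beta_{G,j}+\delta_j$.

### 2.2. Graph Construction

Write $i\sim l$ if either of $u_i,u_l$ is among the $k$ nearest neighbors of the other. **The integer $k$ is fixed throughout.** Let $\mathcal C_n$ be the largest component. On it, let $\mathbf A$ be the adjacency matrix and $\mathbf D=\operatorname{diag}(D_i)$ the degree matrix, and set
$$
\mathbf L=\mathbf D-\mathbf A,\qquad \mathbf L_{\rm sym}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2},\qquad \mathcal E(v)=v^\top\mathbf Lv=\sum_{\{i,l\}:\,i\sim l}(v_i-v_l)^2 .
$$
The eigenvalues of $\mathbf L$ are $0=\ell_0<\ell_1\le\cdots$, and those of $\mathbf L_{\rm sym}$ are $\ell_j^{\rm sym}$. Put $\langle v,v'\rangle_n=|\mathcal C_n|^{-1}\sum_{i\in\mathcal C_n}v_iv_i'$, with norm $\|\cdot\|_n$. A continuous function is identified with its values at the locations.

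The Gaussian edge weights of [1], with a fixed bandwidth, tend to one uniformly. They affect none of the results, so we omit them.

### 2.3. Limiting Objects

Build the same graph on a unit-intensity Poisson process $\mathcal P$ in $\mathbb R^d$. Let $\mathrm E^0$ and $\Pr^0$ refer to this process with a point added at the origin. Write $0\leftrightarrow\infty$ if the origin lies in an infinite component. Define $\vartheta_k=\Pr^0(0\leftrightarrow\infty)$, $\bar D_k=\mathrm E^0[D_0\mid0\leftrightarrow\infty]$, and the effective conductivity
$$
\sigma_k=\inf_\chi\ \frac12\,\mathrm E^0\sum_{y\sim0}\{y_1+\chi(\mathcal P-y)-\chi(\mathcal P)\}^2 ,
$$
where $\chi$ ranges over bounded measurable functions of the configuration.

For a sampling density $g$, let $0=\mu_0<\mu_1\le\cdots$ be the eigenvalues of
$$
-\operatorname{div}(g^{1-2/d}\nabla\phi)=\mu\,g\,\phi\quad\text{in }\mathcal U
$$
with Neumann boundary conditions. Eigenfunctions are normalized by $\int\phi^2g=1$. Under Assumption 1 below, they are continuous on $\mathcal U$ by the De Giorgi–Nash theorem.

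When $d=2$, a rectangle is *crossed* if the union of the edges, drawn as segments, contains a curve inside it that joins its short sides. Set
$$
k_*=\min\{k:\ \Pr([0,3R]\times[0,R]\text{ is crossed in the Poisson graph})\to1\text{ as }R\to\infty\}.
$$
The graph increases with $k$, so the crossing property holds for every $k\ge k_*$.

## 3. Estimation

Let $\rho_\tau$ be the check loss. For $\boldsymbol\Omega\in\{\mathbf L,\mathbf L_{\rm sym}\}$, the estimator is any minimizer of
$$
\sum_{i\in\mathcal C_n}\rho_\tau\Big(Y_i-Z_i^\top\alpha-\sum_jX_{ij}(\beta_{G,j}+\delta_{ji})\Big)+\sum_j\lambda_{1j}\|\delta_j\|_2+\lambda_2\sum_j\delta_j^\top\boldsymbol\Omega\,\delta_j \tag{1}
$$
subject to $\sum_iD_i\delta_{ji}=0$ for each $j$. The choice $\boldsymbol\Omega=\mathbf L_{\rm sym}$ gives the criterion of [1] on the largest component, with adaptive weights absorbed into $\lambda_{1j}$. Let $e_i$ be the error in the coefficient vector $(\alpha,\beta_1(u_i),\dots,\beta_p(u_i))$, and put
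$$
\mathrm{Err}=|\mathcal C_n|^{-1}\sum_{i\in\mathcal C_n}|e_i| .
$$

## 4. Asymptotic Theory

**Assumption 1 (Sampling design).** The set $\mathcal U$ is compact and convex with nonempty interior. The locations have a measurable density with $0<g_-\le g\le g_+<\infty$.

**Assumption 2 (Number of neighbors).** One of the following holds.

- (a) $k\ge k_0$, where $k_0$ is a constant that depends only on $\mathcal U$ and $g_+/g_-$.
- (b) $d=2$, $g$ is continuous, and $k\ge k_*$.

**Assumption 3 (Regression).** The vector $G_i=(Z_i^\top,X_i^\top)^\top$ is bounded, and $\mathrm E[G_iG_i^\top\mid u_i]\succeq cI$ for some $c>0$. The conditional density of $\varepsilon_i$ is bounded away from zero and infinity on a fixed neighborhood of zero. The functions $\beta_{0,j}$ are Lipschitz.

### Continuum limit and spectrum

**Theorem 1 (Spectral convergence for fixed $k$).** Under Assumptions 1 and 2, the constants $\sigma_k$ and $\vartheta_k$ are positive. For each fixed $j$, in probability,
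$$
\frac{|\mathcal C_n|}{n}\to\vartheta_k,\qquad n^{2/d}\ell_j\to\frac{\sigma_k}{\vartheta_k}\mu_j,\qquad n^{2/d}\ell_j^{\rm sym}\to\frac{\sigma_k}{\vartheta_k\bar D_k}\mu_j .
$$
Corresponding eigenvectors of unit $\|\cdot\|_n$-norm satisfy
$$
\inf_\phi\|v_j-\phi\|_n\to0,\qquad \inf_\phi\|v_j^{\rm sym}-(\mathbf D/\bar D_k)^{1/2}\phi\|_n\to0
$$
in probability, where $\phi$ ranges over the normalized eigenfunctions for $\mu_j$.

**Theorem 2 (The spectrum at all scales).** Under Assumptions 1 and 2, there is $K_n=O_p(1)$ such that
$$
K_n^{-1}(j/n)^{2/d}\le\ell_j\le K_n(j/n)^{2/d}\qquad\text{for all }1\le j<|\mathcal C_n| .
$$

Theorem 2 verifies the geometry condition of [6], in probability, for these random graphs of bounded degree.

### The planar threshold and the GMRF prior

**Theorem 3 (Exact threshold).** Let $d=2$. Then $2\le k_*\le15$, and $\sigma_k>0$ if and only if $k\ge k_*$. If $k<k_*$ and Assumption 1 holds, then for every polynomial $f$ there are vectors $v_n$ with $\max_i|v_{n,i}-f(u_i)|\to0$ and $\mathcal E(v_n)\to0$ in probability.

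Below the threshold, then, the penalty cannot distinguish any smooth surface from a constant. From the threshold on, its variational limit is $\sigma_k\int|\nabla f|^2$, which does not involve $g$.

**Corollary 1 (Limit of the prior).** Let $d=2$ and let Assumptions 1 and 2 hold. Draw $\delta\sim N(0,\mathbf L^+)$, where $\mathbf L^+$ is the pseudoinverse. For every continuous $f$ with $\int fg=0$,
$$
\operatorname{Var}(\langle f,\delta\rangle_n\mid u_1,\dots,u_n)\to\frac1{\sigma_k}\sup_{\phi\in H^1(\mathcal U)}\Big\{2\int fg\,\phi-\int|\nabla\phi|^2\Big\}
$$
in probability. Hence these averages converge jointly in law to $\sigma_k^{-1/2}\int h\,fg$, where $h$ is the Gaussian free field on $\mathcal U$ with free boundary.

### Consistency and the effect of normalization

**Theorem 4 (Quantile regression).** Let $d=2$ and let Assumptions 1–3 hold.

1. If $\boldsymbol\Omega=\mathbf L$, $\lambda_2\asymp\sqrt{n\log n}$ and $\lambda_{1j}=O(\sqrt{\log n})$, then $\mathrm{Err}=O_p\{(\log n/n)^{1/4}\}$.
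2. If $\boldsymbol\Omega=\mathbf L_{\rm sym}$ and some $\beta_{0,j}$ is not constant, there is $c>0$ such that, with probability tending to one, every minimizer has $\mathrm{Err}\ge c$. This holds simultaneously for all $\lambda_{1j},\lambda_2\ge0$.

**Remark 1.** The rate $n^{-1/4}$ is optimal for Lipschitz surfaces in the plane [18]. Part 2 covers all data-driven tuning. Its proof uses only the optimality conditions on $\mathcal C_n$, so it also applies when the small components are kept, as in [1]. The proof further shows that $\delta_0^\top\mathbf L_{\rm sym}\delta_0\asymp n$ for every nonzero Lipschitz deviation. No such surface satisfies the bounded-roughness assumption of [1].

## 5. Discussion

The adaptation to sampling density sought in [1] does occur in the plane, and it comes from the nearest-neighbor rule itself. Denser regions have more edges and shorter edges, and the two effects cancel exactly when $d=2$. Symmetric normalization introduces the factor $\sqrt{D_i}$, whose fluctuations persist when $k$ is fixed.

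Several questions remain open. Theorem 1 has no rate, unlike the homogeneous fixed-radius result in [8]. We have not treated nonconvex domains or manifolds. Balister and Bollobás [12] prove planar percolation for $k\ge11$ and give strong simulation evidence that it begins at $k=3$. This suggests $k_*=3$, which we do not prove. We also make no claim about root-$n$ inference for the global coefficients.

## Appendix A. Proofs of Theorems

Constants $c,C$ do not depend on $n$. We call the rescaled locations $x_i=n^{1/d}u_i$ *sites*. They form a set $\mathcal X\subset\mathcal U_n=n^{1/d}\mathcal U$. Balls are open. By convexity, a ball of radius $r\le n^{1/d}$ centered in $\mathcal U_n$ has volume at least $cr^d$ inside $\mathcal U_n$. We use five elementary facts.

**(F1) Locality.** If $b$ is one of the $k$ nearest neighbors of $a$, then $B(a,|a-b|)$ contains at most $k$ sites. An edge longer than $r$ through a point $y$ therefore produces a ball of radius $r$ with at most $k$ sites, centered in $\mathcal U_n$ within distance $r$ of $y$. So edge lengths have uniformly exponential tails. Also, with probability close to one, the graph on a bounded set is determined by the sites in a larger bounded set.

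**(F2) Bounded overlap.** By Stone's covering lemma [19], each point lies in at most $Ck$ of the closed nearest-neighbor balls. Hence degrees are bounded. Comparing volumes and applying Hölder's inequality gives $\sum_{x\sim y}|x-y|^2\le Cn$.

**(F3) Deletion.** Deleting sites never removes an edge between remaining sites. Suppose that, with positive probability, a Poisson configuration acquires some property when all sites in a suitable ball about the origin are deleted. Then the property itself has positive probability. Indeed, the radius may be taken rational, and a fixed ball is empty with positive probability, independently of its exterior.

**(F4) Local limit.** At an interior Lebesgue point $u$ of $g$, the process $\mathcal X-n^{1/d}u$ converges to a Poisson process of intensity $g(u)$, in total variation on bounded sets. The limits at two distinct points are independent. Computing two moments gives the law of large numbers of [20],
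$$
\frac1n\sum_ih(u_i,\mathcal X-x_i)\to\int g(u)\,\mathrm E^0_{g(u)}h(u,\cdot)\,du\quad\text{in probability},
$$
for bounded $h$ that depend on a bounded window. The subscript denotes the intensity. By (F1) and truncation, $h$ may also depend on the nearby graph and grow polynomially in the incident edge lengths.

**(F5) Intersecting edges.** If two edges intersect, then an endpoint of one equals or is adjacent to an endpoint of the other (cf. [21]). If an edge meets the segment from a point to its nearest site, then that site equals or is adjacent to an endpoint of the edge.

To see this, write the segments as $[a,b]$ and $[a',b']$, each directed toward the selected neighbor. The triangle inequality gives $|a-b'|+|a'-b|\le|a-b|+|a'-b'|$. So either $|a-b'|\le|a-b|$ or $|a'-b|<|a'-b'|$. The latter is impossible when $b'$ is the site nearest to $a'$.

### A.1. Good cells

Fix a large $R$. A site is *escaping* if its component contains a site at distance greater than $R$ from it. A point $z\in\mathcal U_n$ is *good* if:

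- (G1) every ball of radius $R/2$ centered in $\mathcal U_n\cap B(z,8R)$ contains more than $k$ sites;
- (G2) $B(z,R)$ contains an escaping site;
- (G3) any two escaping sites in $B(z,3R)$ are joined by a path in $B(z,6R)$.

Under (G1), edges meeting $B(z,7R)$ have length at most $R/2$. Goodness is therefore determined by the sites in $B(z,9R)$.

Fix a bi-Lipschitz homeomorphism $\Phi:[0,1]^d\to\mathcal U$. Divide the cube into congruent closed subcubes whose images under $n^{1/d}\Phi$ have diameters between $cR$ and $R$, with $c=c(\mathcal U)$. These images are the *cells*. A cell is identified with the image of its center, and it is *bad* if that point is not good. Cells are adjacent if they share a face and $*$-adjacent if they touch.

**Lemma 1.** Under Assumptions 1 and 2, $R$ can be chosen so that, for large $n$, the probability that a given cell lies in a $*$-connected set of $m$ bad cells is at most $Ce^{-m}$.

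*Proof.* **Reduction.** Replace $n$ by a Poisson sample size with mean $n$. Suppose that every cell, with a bounded number of exceptions, is then bad with probability at most $\epsilon$.

From any $m$ cells we can select $cm-C$ nonexceptional ones with disjoint balls $B(z,9R)$, where $c=c(\mathcal U)$. Keep the half with the smallest sampling masses, so that their union has mass $t\le1/2$. On this union, the law of the original sample has density at most
$$
\max_j\Pr\{\mathrm{Po}(n(1-t))=j\}\big/\Pr\{\mathrm{Po}(n)=n\}\le C
$$
with respect to the Poisson law. All $m$ cells are thus bad with probability at most $C\epsilon^{cm/2-C}$. At most $C_d^m$ $*$-connected sets of size $m$ contain a given cell. It therefore suffices to reach a small value of $\epsilon$ that depends only on $\mathcal U$.

**Case (a).** Take $r=c_1(k/g_+)^{1/d}$ and $R=C_1(k/g_-)^{1/d}$, with $c_1$ small and $C_1$ large. Consider balls centered in $\mathcal U_n\cap B(z,8R)$. Poisson tail bounds on a finite net show that the following hold with probability tending to one as $k\to\infty$:

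- balls of radius $r$ contain a site;
- balls of radius $3r$ contain at most $k$ sites;
- balls of radius $R/2$ contain more than $k$ sites.

Sites there at distance less than $3r$ are then adjacent. Following segments, we can join any two sites of $B(z,5R)$ inside $B(z,6R)$. So $z$ is good. The probability bounds depend only on $k$, $\mathcal U$ and $g_+/g_-$.

**Case (b).** We first work with a unit-intensity Poisson process in the half-plane $\mathbb H=\{x_2\ge0\}$. By (F1) and (F3), whole-plane crossings away from the boundary remain crossings in $\mathbb H$.

Let $b(R)\to0$ be the probability that a $3R\times R$ rectangle is not crossed. Seven such crossings produce a crossing of a $9R\times R$ strip. A $9R\times3R$ rectangle contains two such strips at distance $R$. By (F1),
$$
b(3R)\le\{7b(R)+Ce^{-cR^2}\}^2,
$$
so $\sum_mb(3^m)<\infty$. Almost surely, for all large $s=3^m$, there is a vertical crossing of $[0,s]\times[s,6s]$ and a horizontal crossing of $[0,s]\times[s,2s]$. These curves intersect in succession. By (F5), the graph has an infinite path in the cone $\{|x_1|\le2x_2\}$.

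A *fence* at a boundary point $y$ consists of the segment from $y$ to its nearest site, followed by an infinite path in $y+\{|x_1|\le2x_2\}$. Let $x$ be the site of the above path nearest to the origin, and delete all sites nearer than $x$. This creates a fence at the origin. By (F3), fences have positive probability. By ergodicity of horizontal shifts, a long boundary interval contains the foot of a fence with probability tending to one.

Now take $z\in\mathbb H$ and a grid of mesh $R/100$ aligned with the boundary. As $R\to\infty$, the following hold in $B(z,9R)$ with probability tending to one, uniformly in $z$:

- (G1) holds, and edges have length $o(R)$;
- every $3\times1$ or $1\times3$ block of grid squares in $\mathbb H$ that does not touch the boundary is crossed;
- every grid segment on the boundary contains the foot of a fence.

Stop the fences at height $R/50$. Together with the crossings, they contain a connected net in $B(z,5R)$ that meets every curve in $\mathbb H$ starting in $B(z,3R)$ and reaching distance $R$ from its start. By (F5), the sites of this net are connected within $B(z,6R)$, and every escaping site of $B(z,3R)$ is joined to them there. The net also supplies an escaping site in $B(z,R)$. Thus $z$ is good. By scaling, one choice of $R$ serves all intensities in $[g_-,g_+]$.

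Finally, the convex curve $\partial\mathcal U_n$ has total curvature $2\pi$. For fixed $R$ and $\kappa>0$, all but boundedly many sets $\mathcal U_n\cap B(z,9R)$ therefore agree, up to area $\kappa$, with the trace of a half-plane containing $z$. Since $g$ is continuous, the two local Poisson laws differ by $O(\kappa)+o(1)$ in total variation. Condition (G1) holds with high probability in both domains, so the estimate transfers to $\mathcal U_n$. ∎

### A.2. Interpolation and the spectrum

Put $B_x=B(x,1)\cap\mathcal U_n$.

**Lemma 2.** Under Assumptions 1 and 2, with probability tending to one there are a weight $w\ge1$ on $\mathcal U_n$ and a linear map $v\mapsto\bar v$, from vectors on $\mathcal C_n$ to Lipschitz functions on $\mathcal U_n$, such that
$$
\int\frac{|\nabla\bar v|^2}{w}+\sum_{x\in\mathcal C_n}\frac{\sup_{B_x}|v(x)-\bar v|^2}{w(x)}\le C\mathcal E(v), \tag{A.1}
$$
$$
\sup w^s+\int w^s+\sum_{x\in\mathcal X}w(x)^s=O_p(n)\quad\text{for every }s\ge1 . \tag{A.2}
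$$
Each point $y$ lies in at most $w(y)$ of the sets $B_x$ and within distance $Cw(y)$ of $\mathcal C_n$. The component of a site $x\notin\mathcal C_n$ has diameter at most $Cw(x)$.

*Proof.* We use the following property of a lattice box [14, Lemma 2.1]. If a subset and its complement are both connected, then its inner and outer vertex boundaries are $*$-connected.

**A backbone of good cells.** By Lemma 1, we may assume that every bad $*$-cluster $S$ has at most $\log^2n$ cells. The complement of its bounding box is then connected. Let $\operatorname{fill}(S)$ consist of $S$ and the cells that $S$ separates from this complement.

Some cell lies in no fill. Indeed, choose $S$ with the largest fill and a cell $z_0\notin\operatorname{fill}(S)$ adjacent to $S$. This cell is good. Suppose $z_0\in\operatorname{fill}(S')$. The $*$-neighborhood of $S$ is connected, contains $z_0$ and avoids $S'$, so it lies in $\operatorname{fill}(S')$. Then $\operatorname{fill}(S')\supsetneq\operatorname{fill}(S)$, a contradiction. If there are no bad cells, take any $z_0$.

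Let $\mathcal B$ be the component of good cells containing $z_0$. Call the components of its complement *holes*. The inner boundary of a hole is bad and $*$-connected, so it lies in one cluster $S$. This cluster separates the hole from $z_0$. The hole therefore lies in $\operatorname{fill}(S)$, and hence in the bounding box of $S$.

A *piece* $P$ is either a hole or a single cell of $\mathcal B$. Let $P^+$ be its neighborhood of a large fixed radius, at least $10R$. Let $m_P$ be the volume of $P^+$ plus the number of sites in it. By Lemma 1, the diameter of the piece containing a given cell has an exponential tail. Binomial moment bounds and the Cauchy–Schwarz inequality then give
$$
\sum_Pm_P^s=O_p(n)\quad\text{for every }s . \tag{A.3}
$$

**Local connections.** For $z\in\mathcal B$, choose an escaping site $x_z\in B(z,R)$. By (G3), the representatives of touching cells are joined locally. They all lie in one component $\mathcal C$.

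Let $\partial P$ be the set of cells of $\mathcal B$ in or adjacent to $P$. It is $*$-connected, so its representatives are connected inside $P^+$.

Suppose the component of a site $x\in P$ leaves $P^+$. Follow a path from $x$ until it first exits $P$. The exiting edge meets a cell $z\in\partial P$, so it has length at most $R/2$. Its initial site is escaping and is joined to $x_z$ by (G3). Thus $x$ is joined to the representatives of $\partial P$ inside $P^+$.

It follows that every component other than $\mathcal C$ that meets $P$ stays in $P^+$. These components have $n^{o_p(1)}$ sites by (A.3), whereas $\mathcal C$ has at least $n^{1-o(1)}$. So $\mathcal C=\mathcal C_n$.

**Interpolation.** Give each $z\in\mathcal B$ the value $v(x_z)$. Give all cells of a hole the value of one adjacent cell of $\mathcal B$. Define $\bar v$ by multilinear interpolation between cell centers in the cube coordinates, extended constantly in the normal directions near the boundary.

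Let $\mathcal E_P$ be the energy of the edges inside $P^+$. Bounded overlap gives $\sum_P\mathcal E_P\le C\mathcal E(v)$. The values at two sites joined inside $P^+$ differ by at most $(m_P\mathcal E_P)^{1/2}$. Consequently both $|\nabla\bar v(y)|^2$ and, for $y\in\mathcal C_n$, $\sup_{B_y}|v(y)-\bar v|^2$ are at most
$$
C\sum_{P:\,y\in P^+}m_P\mathcal E_P .
$$
Set $w(y)=\max\{m_P^2:y\in P^+\}$. Integration and summation give (A.1), and (A.3) gives (A.2). The remaining statements follow from the definition of $m_P$ and from $\operatorname{diam}P^+\le Cm_P$. ∎

*Proof of Theorem 2.* Let $W=\int w^{2d}+\sum_xw(x)^d$, so that $n\le W=O_p(n)$.

**Lower bound.** Let $Q$ be the image under $n^{1/d}\Phi$ of a dyadic subcube, and let $f_Q$ be the mean of $f$ on $Q$. Combine the Sobolev–Poincaré inequality, with exponents $2d/(d+1)$ and $2d/(d-1)$, with two applications of Hölder's inequality. This gives
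$$
\int_Qw|f-f_Q|^2\le C\Big(\int_Qw^d\Big)^{2/d}\int_Q\frac{|\nabla f|^2}{w}. \tag{A.4}
$$
Starting from $\mathcal U_n$, split $Q$ whenever $\int_Qw^d>t$. A split set of volume about $\nu$ has $\int_Qw^{2d}\ge ct^2/\nu$. Its generation thus contains at most $C\min(n/\nu,\ \nu W/t^2)$ split sets. Summing the two geometric series leaves at most $1+CW/t$ terminal sets.

Require $\bar v$ to have mean zero on each terminal set. Also require $v(x)=0$ wherever $w(x)>t^{2/d}$, which adds at most $W/t$ linear conditions. For such $v$, (A.1) and (A.4) give
$$
\sum_xv(x)^2\le Ct^{2/d}\mathcal E(v)+C\int w\bar v^2\le Ct^{2/d}\mathcal E(v).
$$
With $t=C'W/j$ and $C'$ large, there are at most $j$ conditions. The min–max principle yields $\ell_j\ge c(j/W)^{2/d}$.

**Upper bound.** Pack at least $cn/T^d$ disjoint balls $B(y,2T)$ into $\mathcal U_n$. On each, take the function $(2T-|x-y|)_+$. By (F2), three quarters of these functions have energy at most $CT^d$.

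Let $K=C'W/n$. Since $\int w\le W$, in three quarters of the balls we have $w\le K$ on at least half of $B(y,T/2)$. Such points are within distance $CK$ of $\mathcal C_n$. If $T\ge2CK$, then $B(y,T)$ contains at least $c(T/K)^d$ sites of $\mathcal C_n$.

We obtain $cn/T^d$ disjointly supported vectors with Rayleigh quotients at most $CK^d/T^2$. On their span the quotient at most doubles. Hence $\ell_j\le CK^d(j/n)^{2/d}$ for $j\le cn/K^d$. For larger $j$, use $\ell_j\le2\max_iD_i$. The same count shows that $n/|\mathcal C_n|=O_p(1)$. ∎

### A.3. Homogenization

Put
$$
a=\sigma_kg^{1-2/d},\qquad \mathcal E_n=n^{2/d-1}\mathcal E,\qquad V(u)=\bar v(n^{1/d}u).
$$
Fix $q\in(2d/(d+1),2)$, with conjugate exponent $q'$. Then $W^{1,q}$ embeds compactly in $L^{q'}$. Lemma 2 and Hölder's inequality give, uniformly in $v$,
$$
\|\nabla V\|_q^2\le O_p(1)\,\mathcal E_n(v), \tag{A.5}
$$
$$
\|v-f\|_n\le O_p(1)\{\|V-f\|_{q'}+\omega_f(n^{-1/d})\}+o_p(1)\,\mathcal E_n(v)^{1/2}, \tag{A.6}
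$$
where $f$ is continuous with modulus of continuity $\omega_f$.

**The stationary flow.** On the Poisson graph, consider antisymmetric translation-covariant edge functions $F$, with $\|F\|^2=\frac12\mathrm E^0\sum_{y\sim0}F(0,y)^2$. Let $J^\xi$ be the projection of $\xi\cdot(y-x)$ onto the orthogonal complement of the gradients $\chi(\mathcal P-y)-\chi(\mathcal P-x)$. Degrees are bounded, so bounded $\chi$ that depend on a bounded window generate the same closed subspace.

By Mecke's formula, $\operatorname{div}J^\xi(x):=\sum_{y\sim x}J^\xi(x,y)=0$. On a finite component, $J^\xi$ is a divergence-free gradient, so it vanishes. Rotation invariance gives $\langle J^\xi,J^\zeta\rangle=\sigma_k\,\xi\cdot\zeta$. Therefore
$$
\|J^\xi\|^2=\sigma_k|\xi|^2,\qquad \mathrm E^0\mathbf j(0)=\sigma_k\xi,\qquad\text{where }\ \mathbf j(x)=\tfrac12\sum_{y\sim x}J^\xi(x,y)(y-x).
$$
At intensity $t$, rescaling multiplies both the energy per unit volume and the flux per unit volume by $t^{1-2/d}$.

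**Lemma 3 (Upper bound).** Under Assumption 1, for every $k\ge1$ there are linear maps $I_n$ such that, for each polynomial $f$,
$$
\max_i|(I_nf)_i-f(u_i)|\to0,\qquad \mathcal E_n(I_nf)\to\int a|\nabla f|^2
$$
in probability. Here the energy is summed over the whole graph, so it dominates the energy on $\mathcal C_n$.

*Proof.* Choose bounded local functions $\chi=(\chi_1,\dots,\chi_d)$ whose gradients approximate $J^\xi-\xi\cdot(y-x)$ for the coordinate vectors $\xi$. Choose a step function $t$, constant on the cubes of a finite grid and with values in $[g_-,g_+]$, that approximates $g$ in $L^1$. Set
$$
(I_nf)_i=f(u_i)+\{nt(u_i)\}^{-1/d}\,\nabla f(u_i)\cdot\chi\big(t(u_i)^{1/d}(\mathcal X-x_i)\big).
$$
By (F1), edges that meet a discontinuity of $t$ contribute $o_p(1)$ to $\mathcal E_n$. Taylor's formula and (F4) give
$$
\mathcal E_n(I_nf)\to\int g\,t^{-2/d}\,\Gamma(g/t,\nabla f),
$$
where
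$$
\Gamma(s,\xi)=\tfrac12\mathrm E_s^0\sum_{y\sim0}\big[\xi\cdot\{y+\chi(\mathcal P-y)-\chi(\mathcal P)\}\big]^2 .
$$
By (F1), $\Gamma$ is continuous in the intensity $s$. Let $t\to g$, and then improve $\chi$ so that $\Gamma(1,\xi)\to\sigma_k|\xi|^2$. A sufficiently slow diagonal choice proves the lemma. ∎

**Lemma 4 (Lower bound).** Let Assumptions 1 and 2 hold. For every bounded measurable $\xi:\mathcal U\to\mathbb R^d$ and every $K<\infty$, uniformly over $\mathcal E_n(v)\le K$,
$$
\mathcal E_n(v)\ge2\int a\,\xi\cdot\nabla V-\int a|\xi|^2-o_p(1).
$$

*Proof.* **A flow in a Poisson window.** Fix an intensity $t$ and a vector $\xi$, and put $a=\sigma_kt^{1-2/d}$. Let $Q=(-M/2,M/2)^d$. Take a smooth $\varphi$ with $0\le\varphi\le1$ and compact support in $(-1/2,1/2)^d$. Define
$$
F(x,y)=\tfrac12\{\varphi(x/M)+\varphi(y/M)\}J^\xi(x,y).
$$
Since $J^\xi$ is divergence-free,
$$
\begin{aligned}
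\operatorname{div}F(x)&=\tfrac12\sum_{y\sim x}J^\xi(x,y)\{\varphi(y/M)-\varphi(x/M)\}\\
&=M^{-1}\nabla\varphi(x/M)\cdot\mathbf j(x)+O\Big(M^{-2}\sum_{y\sim x}|J^\xi(x,y)|\,|y-x|^2\Big).
\end{aligned} \tag{A.7}
$$
Fix $\kappa>0$. With probability tending to one as $M\to\infty$, edges meeting $Q$ have length at most $\log M$. Then $F$ is carried by edges inside $Q$ whose components have diameter at least $M$. The ergodic theorem gives
$$
\sum_{\text{edges}}F^2\le(a|\xi|^2+\kappa)M^d,\qquad \sum_x\{\operatorname{div}F(x)\}^2\le M^{d-1}. \tag{A.8}
$$

Spread each $\mathbf j(x)$ uniformly over $B(x,1)$. The resulting field is stationary and ergodic, with mean $a\xi$. Its $q$th moment is finite, because $q<2$ and because edge lengths and local counts have all moments. The sum in the remainder of (A.7) has a finite $q$th moment for the same reason.

Now spread $M\operatorname{div}F$ in the same way and rescale $Q$ to the unit cube. By the ergodic theorem, the result converges weakly in $L^q$ to $a\,\xi\cdot\nabla\varphi$. By the compact embedding, it converges in norm in the dual of $W^{1,q}$. Both functions integrate to zero. Write $\langle f\rangle_x$ for the mean of $f$ on $B(x,1)$. The Poincaré and Young inequalities show that, with probability tending to one,
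$$
\Big|\sum_x\operatorname{div}F(x)\langle f\rangle_x+a\int_Q\varphi(x/M)\,\xi\cdot\nabla f\Big|\le\kappa\Big(M^d+\int_Q|\nabla f|^q\Big) \tag{A.9}
$$
for all $f\in W^{1,q}(Q)$.

**Transfer to the sample.** Call $u\in\mathcal U$ *regular* if the window $Q_u=n^{1/d}u+Q$ lies in $\mathcal U_n$ and has two properties:

- The sample graph carries a flow in $Q_u$, on components of diameter at least $M$, that satisfies the translates of (A.8) and (A.9) with $a(u)$ and $\xi(u)$.
- $w\le M^{1/2}$ at every site of $Q_u$.

The first property concerns only the graph in a bounded window. By (F1), (F4) and dominated convergence, the expected measure of the set where it fails tends to zero as $n\to\infty$ and then $M\to\infty$. By (A.2), the second fails on a set of measure at most $M^{d-s/2}O_p(1)$, and we take $s>2d$.

For large $M$, Lemma 2 places the flow of a regular window on $\mathcal C_n$. Put $v'=n^{1/d}v$, so that $\mathcal E(v')=n\mathcal E_n(v)$. Completing the square and summing by parts bounds the energy in the window:
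$$
\mathcal E_{Q_u}(v')\ge-2\sum_x\operatorname{div}F(x)\,v'(x)-\sum_{\text{edges}}F^2 .
$$
Let $\Delta_u$ be the part of the sum in (A.1), for $v'$, that comes from sites in $Q_u$. By (A.8), replacing $v'(x)$ with $\langle\bar v'\rangle_x$ changes the right side by at most $M^{-1/4}(M^d+\Delta_u)$.

Apply (A.9), integrate over regular $u$, and divide by $M^d$. A given site or edge lies in $Q_u$ for a set of $u$ of measure at most $M^d/n$. By (A.1) and (A.5),
$$
\mathcal E_n(v)\ge2\int\Xi\cdot\nabla V-\int a|\xi|^2-(\kappa+M^{-1/4})O_p(1).
$$
Here $\Xi$ is the convolution of $a\xi\,1_{\rm regular}$ with a nonnegative kernel of mass $\int\varphi$ and width $Mn^{-1/d}$. Let $n\to\infty$, then $M\to\infty$, and finally $\kappa\to0$ and $\int\varphi\to1$. Then $\Xi\to a\xi$ in $L^{q'}$ in probability, and (A.5) completes the proof. ∎

*Proof of Theorem 1.* By Lemma 2, membership in $\mathcal C_n$ agrees with connection to distance $T$, except at a fraction $O_p(1)/T$ of the sites. Apply (F4) and scale invariance, and let $T\to\infty$. For continuous $f$ this gives
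$$
\frac1n\sum_{i\in\mathcal C_n}f(u_i)h_i\to\mathrm E^0[h_0;\,0\leftrightarrow\infty]\int fg \tag{A.10}
$$
in probability, where $h_i$ is any fixed function of the degrees of $i$ and its neighbors. In particular, $|\mathcal C_n|/n\to\vartheta_k$. This limit is positive because $n/|\mathcal C_n|=O_p(1)$. If $\sigma_k$ were zero, Lemma 3 with a nonconstant linear $f$ would give $n^{2/d}\ell_1\to0$, contradicting Theorem 2.

It now suffices to argue along deterministic sequences of samples on which the preceding $O_p$ bounds hold with fixed constants and the $o_p$ terms vanish. Only countably many test functions are needed. If a conclusion failed with probability bounded away from zero, such a sequence could be selected from the failure events.

Suppose $\|v_n\|_n$ and $\mathcal E_n(v_n)$ are bounded. By (A.5), and by (A.6) with $f$ equal to the mean of $V_n$, the sequence $V_n$ is bounded in $W^{1,q}$. A subsequence converges to some $f$, weakly in $W^{1,q}$ and strongly in $L^{q'}$. Approximate $f$ by continuous functions in (A.6) and use (A.10). This shows that the inner products of any two such sequences converge to those of their limits in $L^2(g)$. Taking the supremum over $\xi$ in Lemma 4 gives
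$$
f\in H^1(\mathcal U),\qquad \liminf_n\mathcal E_n(v_n)\ge\int a|\nabla f|^2 . \tag{A.11}
$$

Polynomials are dense in $H^1$. Lemma 3 and the min–max principle therefore give $\limsup\vartheta_kn^{2/d}\ell_j\le\sigma_k\mu_j$. The first $j+1$ eigenvectors thus have bounded energy, and along a subsequence they converge to orthonormal functions $f_0,\dots,f_j$. Applying (A.11) to their linear combinations gives the matching lower bound.

Each $f_m$ has energy at most $\sigma_k\mu_m$ and is orthogonal to its predecessors. By induction, it is an eigenfunction for $\mu_m$. Then (A.6) gives convergence of the eigenvectors.

For $\mathbf L_{\rm sym}$, repeat the argument for $\mathbf Lv=\ell\,\mathbf Dv$, using $h_i=D_i$ in (A.10), and multiply the eigenvectors by $\mathbf D^{1/2}$. ∎

*Proof of Corollary 1.* The conditional variance equals $\sum_{j\ge1}\langle f,v_j\rangle_n^2/(|\mathcal C_n|\ell_j)$. The terms with $j\ge m$ sum to at most $\|f\|_n^2/(|\mathcal C_n|\ell_m)$. By Theorem 1, the variance converges to $\sigma_k^{-1}\sum_{j\ge1}\mu_j^{-1}(\int f\phi_jg)^2$, where $(\phi_j)$ is an orthonormal eigenbasis. This is the stated limit. Covariances follow by polarization. ∎

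### A.4. The planar threshold

*Proof of Theorem 3.* **Fifteen neighbors suffice.** For sites $x,x'$ at distance $s$, let $O=B(x,s)\cup B(x',s)$. Call the pair *crowded* if $O$ contains at least $2k$ other sites. If $x$ and $x'$ are not adjacent, both of their sets of $k$ nearest neighbors lie in $O$. An uncrowded pair is therefore adjacent or has a common neighbor in $O$.

Declare a bond $I$ of the lattice $10\mathbb Z^2$ *open* if:

- every point of $I$ is at distance less than $5/3$ from a site;
- $I$ crosses no Voronoi edge that separates a crowded pair.

This event depends only on the sites at distance less than $5$ from $I$. So vertex-disjoint sets of bonds are independent. If $I$ is open, we may follow the Voronoi cells along it. The sites nearest to its two ends are then joined by a path within distance $5$ of $I$.

Put $r=5/3$. Along a line, intervals not covered by the discs of radius $r$ about the sites begin at rate $2re^{-\pi r^2}$. The first condition thus fails with probability at most
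$$
(1+20r)e^{-\pi r^2}<0.006 .
$$

For the second condition, let $B^y$ be the disc whose boundary passes through $x$ and $x'$ and whose center is at signed distance $y$ from their midpoint. We claim that $|O\cap B^y|\ge\pi s^2/4$. If $|y|\le y_0=s/(2\sqrt3)$, then $B^y\subset O$. If $y>y_0$, then $B^y$ contains the major segment of $B^{y_0}$ cut off by $[x,x']$. That segment has area $(2\pi/9+\sqrt3/12)s^2>\pi s^2/4$. The case $y<-y_0$ is symmetric.

Also $|O|=\gamma\,\pi s^2/4$, where $\gamma=16/3+2\sqrt3/\pi<6.44$. By Mecke's formula, the length per unit area of Voronoi edges of crowded pairs is at most
$$
\frac12\int_0^\infty\!\!\int_{\mathbb R}2\pi s\,e^{-\pi(s^2/4+y^2)}\Pr\{\mathrm{Po}((\gamma-1)\pi s^2/4)\ge2k\}\,dy\,ds=2(1-1/\gamma)^{2k}.
$$
By isotropy, the expected number of such edges crossing $I$ is $20/\pi$ times their length intensity. For $k\ge15$, this is at most $(40/\pi)(0.845)^{30}<0.082$. A bond is therefore closed with probability $\epsilon<0.088$.

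We now use the renormalization of [15]. Group the lattice vertices into $2\times2$ blocks. Join two neighboring blocks if their union contains an open cluster with at least three vertices in each. Failure forces one of the following ten vertex-disjoint pairs of bonds to be closed:

- opposite sides of one block (four pairs);
- the two connecting bonds (one pair);
- the two facing sides (one pair);
- a connecting bond and a parallel block side in the other row (four pairs).

The new bonds have the same independence property and are closed with probability at most $10\epsilon^2$. After $m$ steps, this probability is at most $(0.88)^{2^m}/10$. A chain of open new bonds contains a chain of open old ones. Choosing blocks of side between $R/20$ and $R/10$ shows that a $3R\times R$ rectangle is crossed with probability tending to one. Thus $k_*\le15$.

**The threshold is exact.** If $k\ge k_*$, Theorem 1 gives $\sigma_k>0$. For the converse we use two results of Häggström and Meester [11]: the Poisson $k$-NN graph has almost surely at most one infinite component, and it has none when $k=1$.

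Suppose $\sigma_k>0$. Use the flow $F$ of (A.7) with $M=R$, $\xi=(1,0)$ and $\varphi(x)=\varphi_1(x_1)\varphi_2(x_2)$. Here both factors are smooth with compact support, $\varphi_1=1$ on $[0,3]$, and $\varphi_2$ is supported in $(0,1)$ with positive integral.

In the strip $\mathbb R\times(0,R)$, let $v$ be the indicator of the sites joined within the strip to $\{x_1\le0\}$. With probability tending to one, all edges carrying $F$ lie in the strip. Summation by parts then gives
$$
\sum_x\operatorname{div}F(x)\,v(x)=0 . \tag{A.12}
$$

Tile the plane by squares of side $T$. By uniqueness, with probability tending to one as $R\to\infty$, all sites of the infinite component in a given square are joined within distance $\sqrt R$ of it. So $v$ is constant on the support of $\mathbf j$ in all but a vanishing fraction of the relevant squares. The flux per unit area in a square converges in $L^1$ to $(\sigma_k,0)$ as $T\to\infty$.

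If $[0,3R]\times[0,R]$ is not crossed, then $v=1$ for $x_1\le0$ and $v=0$ for $x_1\ge3R$, while $\partial_1\varphi=0$ in between. By (A.7), the left side of (A.12), divided by $R$, then equals $\sigma_k\int\varphi_2>0$ plus an error. This error vanishes in probability as $R\to\infty$ and then $T\to\infty$. Hence the probability of no crossing tends to zero, and $k\ge k_*$.

For $k=1$ all components are finite, so $J^\xi=0$ and $\sigma_1=0$. Thus $k_*\ge2$. The last assertion of the theorem is Lemma 3 with $\sigma_k=0$. ∎

### A.5. The quantile estimator

*Proof of Theorem 4, part 1.* Condition on the locations. We use a Huber-type loss, as in [22], and put
$$
\Psi(e)=\sum_i\min(|e_i|,|e_i|^2)+\lambda_2\mathcal E(e),
$$
where energies are summed over coordinates. Knight's identity and Assumption 3 bound the expected excess check loss at site $i$ from below by $c\min(|e_i|,|e_i|^2)$. By (F2), the true deviations have energy at most $C$. The objective (1), minus its value at the truth, is therefore at least
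$$
c\Psi(e)-C\sqrt{n\log n}-|\mathbb G(e)|,
$$
where $\mathbb G$ is the centered excess loss.

By symmetrization and contraction,
$$
\mathrm E\sup_{\Psi\le r}|\mathbb G|\le C\,\mathrm E\sup_{\Psi\le r}\sum_i\zeta_i^\top e_i,
$$
where $\zeta_i=\pm G_i$ with independent random signs. Let $\mathbf S=(I+\lambda_2\mathbf L)^{-1}$, acting on each coordinate, and write $\zeta=\mathbf S\zeta+\lambda_2\mathbf L\mathbf S\zeta$. For the first term, separate the sites with $|e_i|\le1$ from the others. For the second, use the Cauchy–Schwarz inequality for $\mathcal E$. Since $\mathbf S^2+\lambda_2\mathbf S\mathbf L\mathbf S=\mathbf S$, we get
$$
\mathrm E\sup_{\Psi\le r}|\mathbb G|\le C(r\operatorname{tr}\mathbf S)^{1/2}+Cr\big(\log n\,\max_i\mathbf S_{ii}\big)^{1/2}.
$$

Theorem 2 gives $\operatorname{tr}\mathbf S=O_p(n\log n/\lambda_2)=O_p(\sqrt{n\log n})$. Comparing $v_i$ with the values on a connected set of $m$ sites containing $i$ gives $v_i^2\le2\|v\|_2^2/m+2m\mathcal E(v)$. With $m\asymp\lambda_2^{1/2}$, this yields $\mathbf S_{ii}\le C\lambda_2^{-1/2}$.

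Take $r=K\sqrt{n\log n}$ with $K$ large. With probability arbitrarily close to one, the objective on $\{\Psi=r\}$ exceeds its value at the truth. By convexity, every minimizer has $\Psi\le r$. Hence $\mathrm{Err}=O_p(\sqrt{r/n})$. ∎

*Proof of Theorem 4, part 2.* **Degrees fluctuate on the infinite component.** Almost surely, for every sufficiently distant Poisson site $z$, the ball $B(5z/4,|z|/4)$ contains at least $k$ sites. Take a sufficiently distant infinite path, starting from its site $x$ nearest to the origin, and delete all sites nearer than $x$. Every remaining site $z$ has its $k$ nearest neighbors within distance $|z|/2$.

Inserting one site very near the origin then removes no edge. The new site has degree $k$ and is adjacent to $x$, whose degree is at least $k+1$. As in (F3), such a configuration has positive probability. Hence
$$
c_k=\tfrac12\,\mathrm E^0\Big[\sum_{y\sim0}|D_0^{-1/2}-D_y^{-1/2}|;\ 0\leftrightarrow\infty\Big]>0 .
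$$

**The optimality conditions.** Fix $j$ with $\beta_{0,j}$ nonconstant, and restrict all vectors to $\mathcal C_n$. Write $\hat\delta$ and $\delta_0$ for the estimated and true deviations, and put $\eta=\mathrm{Err}$. Then $\|\hat\delta-\delta_0\|_1\le Cn\eta$. The $o_p$ terms below do not depend on the tuning parameters. By (A.10),
$$
\frac1n\sum_{\{i,l\}:\,i\sim l}\Big|\frac{\hat\delta_i}{\sqrt{D_i}}-\frac{\hat\delta_l}{\sqrt{D_l}}\Big|\ge c_k\int\Big|\beta_{0,j}-\int\beta_{0,j}g\Big|\,g-C\eta-o_p(1).
$$
Suppose $\eta$ is below a small constant. The Cauchy–Schwarz inequality gives $\hat\delta^\top\mathbf L_{\rm sym}\hat\delta\ge cn$ and $\|\hat\delta\|_2^2\ge cn$, while $\|\hat\delta\|_1\le Cn$.

Since $\hat\delta\ne0$, there are $\kappa\ge0$, a multiplier $\nu$, and subgradients $\hat\psi_i$ of $\rho_\tau$ at the fitted residuals such that
$$
X_{ij}\hat\psi_i=2\lambda_2(\mathbf L_{\rm sym}\hat\delta)_i+\kappa\hat\delta_i+\nu D_i,\qquad i\in\mathcal C_n . \tag{A.13}
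$$
Multiply by $\hat\delta_i$ and sum. The last term vanishes by centering, so $\lambda_2+\kappa\le C$. Summing (A.13) directly then gives $|\nu|\le C$.

Finally, multiply (A.13) by $s_i=X_{ij}(\tau-1\{\varepsilon_i<0\})$ and sum. Given the locations, the $s_i$ are independent, bounded and centered. The vectors $\mathbf L_{\rm sym}\delta_0$, $\delta_0$ and $(D_i)$ have bounded entries and depend only on the locations. The right side is therefore at most $Cn\eta+o_p(n)$.

On the left, $X_{ij}\hat\psi_i=s_i$ unless $|\varepsilon_i|\le C|e_i|$. For a fixed small $t>0$, there are at most $Cn(t+\eta/t)+o_p(n)$ such exceptions. Also $\sum_is_i^2\ge cn$ with probability tending to one. Consequently,
$$
c\le C(t+\eta/t+\eta)+o_p(1).
$$
Choosing $t$ small bounds $\eta$ away from zero. ∎
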